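# A short proof that piecewise $\mathcal C^2$ extreme functions are piecewise linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme functions for the infinite group relaxation of Gomory and Johnson generate strong cutting planes for integer programs. For the one-dimensional model, Di Summa showed that every continuous, piecewise $\mathcal C^2$ extreme function is piecewise linear. We give a short proof of this theorem. Like the original proof, it perturbs the slopes of the function. However, we check subadditivity only at a point where the perturbed subadditivity slack is smallest, so no estimates are needed.

## 1 Introduction

Gomory and Johnson [4] introduced the infinite group relaxation as a source of cutting planes for general integer programs. Its one-dimensional version depends on a number $b\in(0,1)$ and is the set $I_b$ of all finitely supported $s:\mathbb R\to\mathbb Z_+$ with $\sum_x xs(x)\in b+\mathbb Z$. One calls $\pi:\mathbb R\to\mathbb R_+$ *valid* if the inequality $\sum_x\pi(x)s(x)\ge1$ holds throughout $I_b$. A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not the average of two different valid functions. Extreme functions are minimal, because if $\tilde\pi\le\pi$ is valid, then so is $2\pi-\tilde\pi$.

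The only result about this model that we need is the following.

**Theorem 1** (Gomory and Johnson [4]). *A function $\pi:\mathbb R\to\mathbb R_+$ is a minimal valid function for $I_b$ exactly when it vanishes on $\mathbb Z$ and satisfies, for all $x,y\in\mathbb R$,*
$$\pi(x)+\pi(y)\ge\pi(x+y)\quad\text{(subadditivity)},\qquad \pi(x)+\pi(b-x)=1\quad\text{(symmetry)}.$$
*Every such function is periodic modulo $\mathbb Z$.*

A periodic function is *piecewise $\mathcal C^2$* if there are *breakpoints* $0=v_0<\dots<v_r=1$ such that its restriction to each closed *piece* $[v_{t-1},v_t]$ is of class $\mathcal C^2$, with one-sided derivatives at the endpoints. It is *piecewise linear* if these restrictions can be taken affine. Both definitions imply continuity.

Gomory and Johnson [5] conjectured that continuous extreme functions are always piecewise linear. Basu, Conforti, Cornuéjols and Zambelli [1] found a counterexample, and Di Summa then showed that no counterexample is piecewise $\mathcal C^2$.

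**Theorem 2** (Di Summa [3]). *For every $b\in(0,1)$, each piecewise $\mathcal C^2$ extreme function for $I_b$ is piecewise linear.*

Our purpose is to simplify the proof in [3], which is the only one we know. We assume none of its lemmas, but we keep several of its ideas:

- tight subadditivity inequalities force equal slopes [3, Lemma 5];
- an interval of slopes is chosen by the Morse–Sard theorem and then shrunk [3, Section 2.2];
- a dimension count gives a perturbation $\gamma$ whose derivative depends only on $\pi'$, and a change of variable gives its additivity relations [3, Section 2.5].

Perturbations designed to respect additivity relations were used earlier, for piecewise linear functions, by Basu, Hildebrand and Köppe [2].

The main difficulty in [3] is to show that $\pi\pm\gamma$ are subadditive. This takes a study of the sign of $\pi''$, three lower bounds on the subadditivity slack of $\pi$, three upper bounds on that of $\gamma$, and a case analysis that combines them [3, Sections 2.3, 2.4, 2.6 and Lemma 26]. We replace all of this with one observation. If the perturbation keeps distinct slopes distinct, then a pair that minimizes the *perturbed* slack satisfies an equal-slope condition for the *original* function. We make $\gamma$ additive on all pairs with this property, tight or not. The minimum of the perturbed slack is then a value of the original slack, and so it is nonnegative. This is in the spirit of the finite subadditivity test for piecewise linear functions [5, Theorem 7].

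The complete proof of Theorem 2 is in Section 2. Section 3, which is not needed for it, extends the result to functions that may jump at the breakpoints and whose derivative extends to each closed piece as a continuous function that is differentiable or of bounded variation.

## 2 Proof of the theorem

Let $\pi$ be a minimal valid function that is piecewise $\mathcal C^2$ and not piecewise linear. We will find $\gamma\ne0$ such that $\pi+\gamma$ and $\pi-\gamma$ are valid, so that $\pi$ is not extreme.

Add $b$ to the breakpoints if necessary, and put $B:=\{v_0,\dots,v_r\}+\mathbb Z$ and $D:=\mathbb R\setminus B$. The *slope* of a point $x\in D$ is $\pi'(x)$; points of $B$ have no slope. The *slack* of a function $\theta:\mathbb R\to\mathbb R$ is
$$\Delta_\theta(x,y):=\theta(x)+\theta(y)-\theta(x+y).$$

### 2.1 Locating the minima of the slack

Call a pair $(x,y)\in\mathbb R^2$ *critical* if those of the points $x,y,x+y$ that lie in $D$ all have the same slope.

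**Lemma 3.** *Let $\theta:\mathbb R\to\mathbb R$ be differentiable on $D$, with $\theta'=h\circ\pi'$ for some injective function $h$. Then every minimizer of $\Delta_\theta$ is critical.*

*Proof.* Let $(x,y)$ be a minimizer. If $x,x+y\in D$, differentiating $\Delta_\theta(x+\varepsilon,y)$ at $\varepsilon=0$ gives $\theta'(x)=\theta'(x+y)$. The case $y,x+y\in D$ is symmetric. If $x,y\in D$, differentiating $\Delta_\theta(x+\varepsilon,y-\varepsilon)$ gives $\theta'(x)=\theta'(y)$. In each case the third point stays fixed, so it may lie in $B$. Since $h$ is injective, the same equalities hold for $\pi'$. ∎

### 2.2 Choosing an interval of slopes

We now parametrize points by their slope. Breakpoints are included as constant maps, so that they need no separate treatment later.

**Lemma 4.** *There are an interval $H=[\alpha,\beta]$ with $\alpha<\beta$, integers $1\le n<m$, and $\mathcal C^1$ maps $\xi_1,\dots,\xi_m:H\to[0,1)$ with pairwise disjoint images, such that:*

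(i) *for each $p\in H$, the points of slope $p$ in $[0,1)$ are exactly $\xi_1(p),\dots,\xi_n(p)$;*

(ii) *$\xi_{n+1},\dots,\xi_m$ are constant, and their values are the points of $B\cap[0,1)$;*

(iii) *for all $i,j,k\in\{1,\dots,m\}$, if $\xi_i+\xi_j-\xi_k$ takes an integer value, then it is constant.*

*Proof.* Let $f_t$ be the derivative of $\pi|_{[v_{t-1},v_t]}$. Some $f_t$ is nonconstant, so its range is a nondegenerate interval. By the Morse–Sard theorem [6], the values that a $\mathcal C^1$ function of one variable takes at the zeros of its derivative form a null set. Hence this range contains a number $p_0$ that no $f_t$ takes at an endpoint of its piece or at a zero of $f_t'$.

Each set $f_t^{-1}(p_0)$ is compact and discrete, and thus finite. Surround the $n\ge1$ points of these sets by disjoint open intervals $N_1,\dots,N_n\subseteq D$ on which $\pi''\neq0$. Then $\pi'|_{N_i}$ has a $\mathcal C^1$ inverse $\xi_i$, defined near $p_0$. The values that the $f_t$ take outside $N_1\cup\dots\cup N_n$ form a compact set that misses $p_0$. Therefore (i) holds for a sufficiently short interval $H$ around $p_0$. Define the remaining maps by (ii).

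Now go through the finitely many triples $(i,j,k)$. If $\xi_i+\xi_j-\xi_k$ is not constant on the current $H$, then by continuity it avoids $\mathbb Z$ on some nondegenerate closed subinterval, which we take as the new $H$. Shrinking preserves everything already achieved, so in the end (iii) holds. ∎

### 2.3 Constructing the perturbation

The $\mathcal C^1$ functions $\mathbb R\to\mathbb R$ that vanish outside $H$ form an infinite-dimensional vector space. It therefore contains some $g\ne0$ satisfying the $n$ linear equations
$$\int_\alpha^\beta g(p)\,\xi_i'(p)\,dp=0,\qquad i=1,\dots,n.\tag{1}$$
Scale $g$ so that $|g'|\le 1/2$, and define
$$\gamma(x):=\int_0^x g(\pi'(u))\,du,\qquad x\in\mathbb R.\tag{2}$$
Then $\gamma$ is continuous and $\gamma'=g\circ\pi'$ on $D$. Since every $p\in H$ is a slope, $\gamma\ne0$.

**Lemma 5.** *The function $\gamma$ is periodic modulo $\mathbb Z$ and vanishes on $B$. Moreover, $\Delta_\gamma(x,y)=0$ for every critical pair $(x,y)$.*

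*Proof.* On $D\cap[0,1]$, the integrand in (2) vanishes outside the disjoint intervals $W_i:=\xi_i(H)$, $i\le n$, whose endpoints are $\xi_i(\alpha)$ and $\xi_i(\beta)$. Its integral over each $W_i$ is zero, by (1) and the substitution $u=\xi_i(p)$. So $\gamma$ vanishes on $[0,1]$ outside the interiors of the $W_i$. In particular $\gamma(1)=0$, which makes $\gamma$ periodic, and $\gamma$ can be nonzero only at points with slope in $H$. As $\gamma(\xi_i(\alpha))=0$, the same substitution gives
$$\gamma(\xi_i(q))=\int_\alpha^q g(p)\,\xi_i'(p)\,dp,\qquad q\in H.\tag{3}$$
This also holds for $i>n$, where both sides are zero.

Let $(x,y)$ be critical. If none of $x,y,x+y$ has a slope in $H$, then $\gamma$ vanishes at all three points. Otherwise there is $q\in H$ such that each of them has slope $q$ or lies in $B$. They are then congruent modulo $1$ to $\xi_i(q),\xi_j(q),\xi_k(q)$, respectively, for some $i,j,k$. Thus $\xi_i+\xi_j-\xi_k$ takes an integer value at $q$, and it is constant by Lemma 4 (iii). By (3),
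$$\Delta_\gamma(x,y)=\int_\alpha^q g(p)\,(\xi_i+\xi_j-\xi_k)'(p)\,dp=0.\qquad∎$$

### 2.4 Proving that $\pi\pm\gamma$ are valid

Let $\theta$ be either of the functions $\pi\pm\gamma$. It is continuous and periodic, and it vanishes on $\mathbb Z$. We check the other conditions of Theorem 1.

*Subadditivity.* By continuity and periodicity, $\Delta_\theta$ has a minimizer $(x,y)$. On $D$ we have $\theta'=h\circ\pi'$, where $h(p):=p\pm g(p)$ is strictly increasing. So $(x,y)$ is critical by Lemma 3, and Lemma 5 gives
$$\min\Delta_\theta=\Delta_\pi(x,y)\pm\Delta_\gamma(x,y)=\Delta_\pi(x,y)\ge0.$$

*Nonnegativity.* By subadditivity, $\theta(x)\ge\theta(kx)/k$ for every positive integer $k$. Since $\theta$ is bounded, letting $k\to\infty$ gives $\theta(x)\ge0$.

*Symmetry.* The symmetry of $\pi$ gives $\pi(b)=1$ and $\Delta_\pi(x,b-x)=0$ for every $x$. So $(x,b-x)$ minimizes $\Delta_\pi$, and it is critical by Lemma 3 applied to $\pi$ itself. By Lemma 5, $\gamma(x)+\gamma(b-x)=\gamma(b)=0$. Hence $\theta(x)+\theta(b-x)=1$.

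Thus $\pi$ is the average of the two different valid functions $\pi\pm\gamma$, and Theorem 2 is proved. ∎

## 3 Concluding remarks

Di Summa [3, Section 3] asks whether the theorem survives under weaker smoothness assumptions or in the presence of discontinuities. Our proof uses $\pi''$ only to obtain the maps $\xi_i$, and this leads to a partial answer.

**Proposition 6.** *Let $\pi$ be an extreme function for $I_b$, possibly discontinuous, and let $0=v_0<\dots<v_r=1$. Suppose that, for each $t$, we have $\pi'=f_t$ on $(v_{t-1},v_t)$, where $f_t:[v_{t-1},v_t]\to\mathbb R$ is continuous and is either differentiable or of bounded variation. Then $\pi$ is affine on each interval $(v_{t-1},v_t)$.*

*Proof.* Assume that some $f_t$ is nonconstant. Define $B$, $D$ and critical pairs as in Section 2.

*Choosing the slopes.* We use two classical facts [7, Chapter IX]. A continuous function of bounded variation takes almost every value only finitely often. A differentiable function maps the zeros of its derivative to a null set, so on a compact interval it too takes almost every value only finitely often. Recall also that a function has at most countably many strict local extrema.

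Hence there is a set of numbers $p$, of positive measure, with the following properties: no $f_t$ equals $p$ at an endpoint, the points of slope $p$ in $[0,1)$ form a finite nonempty set, and $\pi'-p$ changes sign at each of them.

For such a $p$, enclose these points $\xi_1(p),\dots,\xi_n(p)$ in the interiors of disjoint closed intervals $W_1,\dots,W_n\subseteq D$ with rational endpoints. Let $W_i=\{\xi_i(p)\}$, for $n<i\le m$, be the singletons of $B\cap[0,1)$. If the intervals are short enough, then

(a) for all $i,j,k$, any integer in $W_i+W_j-W_k$ equals $\xi_i(p)+\xi_j(p)-\xi_k(p)$.

By compactness and the sign changes, there are rationals $\alpha<p<\beta$ such that

(b) $W_1,\dots,W_n$ cover all points of $[0,1)$ with slope in $[\alpha,\beta]$, and each of these intervals has one endpoint $e_i$ of slope below $\alpha$ and one of slope above $\beta$.

There are only countably many choices of $(W_1,\dots,W_n,\alpha,\beta)$, so one of them serves a non-null set of numbers $p$. Fix this choice. Let $K$ be the set of all $p\in(\alpha,\beta)$ that are the slope of exactly one point $\xi_i(p)$ in each $W_i$, $i\le n$, and satisfy (a). The first and last points of slope $p$ in $W_i$ are monotone functions of $p\in(\alpha,\beta)$. Therefore $K$ and the maps $\xi_i$ are Borel, and $K$ has positive measure.

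*Constructing the perturbation.* Since $L^\infty(K)$ is infinite-dimensional, it contains some $w\neq0$ with $|w|\le1/2$ and $\int_Kw=\int_Kw\,\xi_i=0$ for all $i\le n$. Put $g(q):=\int_{K\cap(-\infty,q)}w$. This function is nonzero, is $\frac12$-Lipschitz, and vanishes outside $[\alpha,\beta]$. So (2) again defines a continuous function $\gamma\neq0$.

For $p\in K$ and $i\le n$, the points of $W_i$ with slope above $p$ are those lying beyond $\xi_i(p)$ as seen from $e_i$. If $x\in W_i$ has slope $q$, Fubini's theorem therefore gives
$$\gamma(x)-\gamma(e_i)=\int_{K\cap(-\infty,q)}w(p)\,\bigl(x-\xi_i(p)\bigr)\,dp.\tag{4}$$
The right-hand side is zero if $q\notin[\alpha,\beta]$, and in particular at the other endpoint of $W_i$. As in Lemma 5, it follows that $\gamma(e_i)=0$, that $\gamma$ is periodic, and that $\gamma$ can be nonzero only at points with slope in $[\alpha,\beta]$. For $i>n$ and $W_i=\{e_i\}$, equation (4) holds trivially with any $q$.

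To see that $\Delta_\gamma$ vanishes on critical pairs, it now suffices to consider one whose common slope is some $q\in[\alpha,\beta]$. By (b), the fractional parts $\bar x,\bar y,\bar z$ of $x,y,x+y$ lie in sets $W_i,W_j,W_k$. By (a), the integer $\bar x+\bar y-\bar z$ equals $\xi_i(p)+\xi_j(p)-\xi_k(p)$ for every $p\in K$. So (4) gives $\Delta_\gamma(x,y)=0$, and all the conclusions of Lemma 5 hold.

*Allowing jumps.* The functions $\theta=\pi\pm\gamma$ are still bounded, as $0\le\pi\le1$. The only change needed in Section 2.4 is that $\Delta_\theta$ may not attain its infimum. By periodicity, there is a minimizing sequence $(x_\nu,y_\nu)$ that converges to some pair $(x,y)$. If $x,x+y\in D$, then for small $|\varepsilon|$,
$$0\le\lim_{\nu\to\infty}\bigl[\Delta_\theta(x_\nu+\varepsilon,y_\nu)-\Delta_\theta(x_\nu,y_\nu)\bigr]=\Delta_\theta(x+\varepsilon,y)-\Delta_\theta(x,y),$$
because the terms $\theta(y_\nu)$ cancel and $\theta$ is continuous on $D$. The same reasoning applies to the other two directions in the proof of Lemma 3, so $(x,y)$ is critical. Since $\Delta_\theta\ge\pm\Delta_\gamma$ and $\gamma$ is continuous, we get $\inf\Delta_\theta\ge\pm\Delta_\gamma(x,y)=0$.

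Thus $\pi\pm\gamma$ are valid, which contradicts the extremality of $\pi$. ∎

In particular, Theorem 2 remains true for piecewise twice differentiable functions and for piecewise $\mathcal C^{1,1}$ functions. Our argument needs finitely many points of each selected slope. It does not settle the case where $\pi'$ is only Hölder continuous with exponent below $1$, nor the case where $\pi'$ has no one-sided limit at a breakpoint.
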